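# Small-Step Adagrad Approaches the Minimum ℓ∞-Norm Solution in Highly Underdetermined Gaussian Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

An underdetermined system $Ax=b$ with $n$ equations and $d$ unknowns leaves the choice of solution to the optimizer. Rambidis observed that Adagrad with small steps chooses a diffuse solution, and proved a bound on its early updates. We approximate the limit itself. We study full-gradient diagonal Adagrad started at zero, with sufficiently small step size and damping. The rows of $A$ are independent Gaussian vectors with well-conditioned covariance, and $b$ is independent of $A$. When $d/n$ exceeds a constant, we show that with high probability the limit lies within relative Euclidean distance $O((n/d)^{1/4})$ of the minimum $\ell_\infty$-norm solution, and is more diffuse than the limit of gradient descent. For isotropic data with $n\to\infty$ and $d/n\to\infty$, the estimate is sharp: the relative distance is asymptotic in probability to $(8n/(\pi d))^{1/4}$. In that regime, Adagrad's local-sparsity score exceeds the least possible score by a relative amount $(n/d)^{1/2+o(1)}$, whereas the excess for gradient descent tends to $\sqrt{\pi/2}-1$.

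# Chapter 1. Introduction

A model with more parameters than observations can usually fit its training data in many ways, and the training algorithm decides among them. Linear regression is the simplest place to study this choice. There, gradient descent started at zero selects the solution $x^{gd}$ of least Euclidean norm. The choice made by Adagrad [2, 8] is harder to describe, because its preconditioner depends on the whole trajectory.

Rambidis [10] found experimentally that, on random data and with small steps, Adagrad's limit $x^{ada}$ has coordinates of nearly equal magnitude. In this respect it resembles the minimum $\ell_\infty$-norm solution $x^\infty$. The supporting result, [10, Theorem 5.4.3], compares individual updates of Adagrad and gradient descent over the first $O(1/\eta)$ iterations, where $\eta$ is the step size. It draws no conclusion about the limit, whose description is left as an open problem.

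We answer this question for Gaussian data. Define
$$x^{sgn}=\frac{\|b\|_2^2}{\|A^\top b\|_1}\operatorname{sign}(A^\top b),\qquad \operatorname{Exc}(x)=\sqrt d\,\frac{\|x\|_2}{\|x\|_1}-1 .$$
The excess $\operatorname{Exc}(x)$ is nonnegative and vanishes exactly when all coordinates of $x$ have the same magnitude.

Suppose that $A$ has independent centred Gaussian rows with a common well-conditioned covariance, that $b$ is independent of $A$, and that the step size and damping satisfy Definition 4.1.1. If $d\ge Cn$, then with probability at least $1-C/n$,
$$\frac{\|x^{ada}-x^{sgn}\|_2^2}{\|x^{sgn}\|_2^2}\le C\sqrt{\frac nd}\;\frac{\log\log(d/n)}{\sqrt{\log(d/n)}},\qquad \frac{\|x^{ada}-x^{\infty}\|_2}{\|x^\infty\|_2}\le C\Big(\frac nd\Big)^{1/4}.$$
These bounds are uniform as the step size and damping tend to zero.

For identity covariance, as $n\to\infty$ and $d/n\to\infty$, the second ratio is asymptotic in probability to $(8n/(\pi d))^{1/4}$. The three solutions then lie on three different scales:

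| Solution | Excess |
|---|---|
| minimum $\ell_\infty$-norm | at most $n/d$ |
| Adagrad | $(n/d)^{1/2+o(1)}$ |
| gradient descent | $\sqrt{\pi/2}-1+o(1)$ |

The first and last rows follow from standard facts, and the middle row is new. The ordering agrees with the smallest-step columns of [10, Tables 6.1–6.3].

## 1.1 Outline

Chapter 2 reviews earlier work and Chapter 3 collects background. In Chapter 4 we compare Adagrad with a scalar recursion (Section 4.2), control the error for all time (Section 4.3), and deduce that the limit is diffuse (Section 4.4). Section 4.5 treats the minimum $\ell_\infty$-norm solution, and Section 4.6 bounds the excess from below. Chapter 5 lists what remains open.

# Chapter 2. Related Works

**Convergence of the Iterates**

Rambidis [10, Theorem 5.3.6] proves convergence for underdetermined least squares with a damping term that grows linearly in time. For constant damping, Traoré and Pauwels [14] prove convergence on every smooth convex function with a minimizer. Besançon and Le [1] study generalized smoothness. These results do not say which minimizer is reached.

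**Implicit Bias in Regression**

Apart from [10] and its workshop version [11], the closest work is that of Wilson et al. [17]. They show that if $A\operatorname{sign}(A^\top b)$ is exactly parallel to $b$, then Adagrad converges to a multiple of $\operatorname{sign}(A^\top b)$. Our reference trajectory comes from their observation. Their hypothesis fails almost surely for Gaussian data with $n\ge2$. Perturbing it is delicate, because the preconditioner is singular on coordinates where $A^\top b$ is near zero. Theorem 4.4.2 is a stability version of their lemma.

Shah et al. [12] split the iterates into components inside and outside the row space of $A$, and bound the latter under decay assumptions on the preconditioner. Wang and Klabjan [16] and Ghane et al. [4] study smoothed sign updates, which depend only on the current gradient.

**Adaptive Methods and ℓ∞ Geometry**

Biases towards $\ell_\infty$ geometry are known for Adam in separable classification [19] and for AdamW [18]. The first concerns the direction of diverging iterates, and the second uses weight decay. For Adagrad on separable data, the limiting direction is described through a trajectory-dependent preconditioner [9]. Minimum $\ell_\infty$-norm solutions have also been studied for their own sake, as anti-sparse or democratic representations [5, 13]. We know of no earlier result placing Adagrad's least-squares limit near such a solution for random data.

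# Chapter 3. Background

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $s\vee t=\max(s,t)$.

## 3.1 Adagrad and the Local-Sparsity Metric

Let $A\in\mathbb R^{n\times d}$ have columns $a_1,\dots,a_d$, and let $b\neq0$. Starting from $x_0=0$, Adagrad applied to $\frac12\|Ax-b\|^2$ is
$$g_k=A^\top(b-Ax_k),\qquad v_{k,i}=\Big(\epsilon_k+\sum_{j=0}^k g_{j,i}^2\Big)^{1/2},\qquad x_{k+1}=x_k+\eta G_kg_k,$$
where $G_k=\operatorname{diag}(1/v_{k,i})$. The damping sequence $(\epsilon_k)$ is nonnegative and nondecreasing. This covers zero damping, constant damping, and the choice $\epsilon_k=k\epsilon$ of [10].

The local-sparsity metric of [10] is $LSM(x)=\|x\|/\|x\|_1$, so that $\operatorname{Exc}(x)=\sqrt d\,LSM(x)-1$.

## 3.2 Gaussian Estimates

In the *Gaussian model*, the rows of $A$ are independent $N(0,\Sigma)$ vectors with $K_0^{-1}I\preceq\Sigma\preceq K_0I$, and $b\ne0$ is independent of $A$.

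**Fact 3.2.1.** *Let $X\in\mathbb R^{n'\times d'}$ have independent $N(0,\Gamma)$ rows, with $\|\Gamma\|\le K_0$. For $t\geq0$, with probability at least $1-2e^{-t^2/2}$, every unit vector $\xi$ satisfies*
$$\Big|\|X^\top\xi\|-\sqrt{\operatorname{tr}\Gamma}\Big|\le C(\sqrt{n'}+t),\qquad \Big|\|X^\top\xi\|_1-\sqrt{\tfrac2\pi}\sum_i\sqrt{\Gamma_{ii}}\Big|\le C\sqrt{d'}(\sqrt{n'}+t),$$
*where $C$ depends only on $K_0$.*

This is the general matrix deviation inequality [15, Theorem 11.1.5] combined with Gaussian concentration.

**Fact 3.2.2.** *If $Z\sim N(0,\Sigma)$ with $\Sigma$ as above, then $\operatorname{Var}\sum_i f_i(Z_i)\le K_0^2\sum_i\mathbb Ef_i(Z_i)^2$.*

*Proof.* Let $R$ be the correlation matrix of $Z$. Expanding in normalized Hermite polynomials, with coefficient vectors $c_l$, gives the variance $\sum_{l\ge1}c_l^\top R^{\circ l}c_l$. Schur's inequality for entrywise products gives $\|R^{\circ l}\|\le\|R\|\le K_0^2$. □

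# Chapter 4. The Limit of Adagrad in Underdetermined Linear Regression

## 4.1 The Setting of Study

Fix a small parameter $\gamma\ge\sqrt{n/d}$. The main case is equality. Put
$$L=\log(1/\gamma),\qquad \mathcal E=\gamma\log L,\qquad \tau_*=\frac{\gamma\log L}{\sqrt L},\qquad \lambda=\frac{\|b\|^2}{\|A^\top b\|_1}.$$

**Definition 4.1.1 (Admissible Parameters).** The step size and damping are *admissible* if
$$0<\eta\le\lambda/2,\qquad \eta\|AG_1A^\top\|\le1,\qquad \epsilon_k\le(k+1)\gamma^4\|b\|^2\quad(k\ge0).$$

The middle condition holds whenever $\eta\le\min_i|a_i^\top b|/\|A\|^2$. It plays the role of the condition on the initial preconditioner in [10, Theorem 5.4.3].

Adagrad is equivariant under sign changes of the columns, and under scaling $b$, $\eta$ and $\sqrt{\epsilon_k}$ by a common factor. In all proofs we therefore assume that $\|b\|=1$ and $z_i:=a_i^\top b\ge0$.

Write $\langle\cdot\rangle$ for the average over the coordinate index $i$, which we often suppress. Write $\xi^\perp$ for the projection of $\xi$ onto $b^\perp$. Set
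$$w_i=a_i^\perp,\qquad \kappa=\langle z\rangle,\qquad F=\langle w\rangle,\qquad S_\tau=\{i:\tau/2<z_i\le\tau\}.$$
Then $a_i=z_ib+w_i$, and every coordinate of $d\,x^{sgn}$ equals $1/\kappa$. We call $\tau$ *dyadic* if it is an integer power of two.

**Definition 4.1.2 (Regular Data).** Let $K\ge1$. The data are *$(K,\gamma)$-regular* if all $z_i>0$ and the following hold.

- **(R1)** $\|\langle aa^\top\rangle\|\le K$, and $\langle|a^\top\xi|\rangle\ge\|\xi\|/K$ for all $\xi$.
- **(R2)** $\|F\|\le K\gamma$.
- **(R3)** For $\gamma^2\le\tau\le1$, we have $\langle(\tau/z)^{1/3}1_{z\le\tau}\rangle\le K\tau$ and $\|\langle ww^\top1_{z\le\tau}\rangle\|\le K\tau$.
- **(R4)** For dyadic $\tau\in[\gamma,1]$, we have $\|\langle w1_{S_\tau}\rangle\|\le K\gamma$, and $\langle|w^\top\xi|1_{S_\tau}\rangle\ge\tau\|\xi^\perp\|/K$ for all $\xi$.

From now on, $c$ and $C$ denote positive constants that may change from line to line. They depend only on $K$, or on $K_0$ in the Gaussian model. We always assume $\gamma\le\gamma_0$, where $\gamma_0$ is a sufficiently small constant of the same kind.

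**Lemma 4.1.3.** *In the Gaussian model there is $K=K(K_0)$ such that the data are $(K,\gamma)$-regular with probability at least $1-C/(\gamma^2d)$.*

*Proof.* Condition on $b$. Fact 3.2.1 with $t=\gamma\sqrt d$ gives (R1).

On $[0,1]$, the density of each $z_i$ lies between $c$ and $C$. Fix a dyadic $\tau\in[\gamma^2,1]$. By Fact 3.2.2 and Chebyshev's inequality,
$$\sum_i(\tau/z_i)^{1/3}1_{z_i\le\tau}\le C\tau d,\qquad |S_\tau|\ge c\tau d,$$
except with probability $C/(\tau d)$.

Now condition on $A^\top b$. In an orthonormal basis of $b^\perp$, the matrix with columns $w_i$ has $n-1$ independent centred Gaussian rows, whose covariance has the spectrum of $\Sigma$. Apply Fact 3.2.1 to the columns in $\{z\le\tau\}$ and to those in $S_\tau$, with $t$ a small multiple of $\sqrt{\tau d}$. Since $n\le\tau d$, we obtain the second part of (R3). If $\tau\ge\gamma$, then $n\le\gamma\tau d$, and we obtain the second part of (R4). The failure probabilities sum over $\tau$ to at most $C/(\gamma^2d)$. Rounding up extends (R3) to non-dyadic $\tau$.

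Finally, let $S$ be one of the sets $S_\tau$ or the full index set. Conditionally, $\sum_{i\in S}w_i$ is an isotropic Gaussian vector in $b^\perp$ with coordinate variance at most $K_0|S|$. Hence $\|\langle w1_S\rangle\|\le2\sqrt{K_0}\gamma$, except with probability
$$\exp\big(-\gamma^2d^2/(2|S|)\big)\le2|S|/(\gamma^2d^2).$$
The sets $S_\tau$ are disjoint, so a union bound gives (R2) and the rest of (R4). □

We record some consequences of regularity. Use $(a^\top\xi)^2\le2z^2\|\xi\|^2+2(w^\top\xi^\perp)^2$, and sum (R3) over dyadic ranges of $z$, using (R1) for $z>1$. For every $\tau\ge\gamma^2$ this gives
$$\langle1_{z\le\tau}\rangle\le K\tau,\qquad \langle(z\vee\tau)^{-2}\rangle\le C/\tau, \tag{1}$$
$$\Big\langle\frac{(a^\top\xi)^2}{z\vee\gamma^2}\Big\rangle\le CL\|\xi\|^2,\qquad \Big\langle\frac{(a^\top\xi)^2}{(z\vee\tau)^2}\Big\rangle\le C\Big(\|\xi\|^2+\frac{\|\xi^\perp\|^2}{\tau}\Big). \tag{2}$$

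*Remark.* If $\epsilon_1\ge\gamma^4\|b\|^2$, then $v_1\ge z\vee\gamma^2$. By (2), every $\eta\le c\lambda/L$ then meets both step-size conditions. For comparison, an undamped step of size $\lambda$ reaches $x^{sgn}$ in one iteration.

## 4.2 A Simple Scenario: Exactly Aligned Data

For the rest of the chapter the parameters are admissible, and deterministic statements assume regular data. Put
$$h=\eta d,\quad s_k=h\sqrt{k+1},\quad r_k=b-Ax_k,\quad \theta_k=g_k/v_k,\quad H_k=\langle aa^\top/v_k\rangle .$$
Then $h\kappa\le1/2$ and $c\le\kappa\le C$. Moreover,
$$r_{k+1}=r_k-h\langle a\theta_k\rangle=(I-hH_k)r_k,$$
with $0\preceq hH_k\preceq I$ for $k\ge1$. Comparison with integrals gives, for each fixed $\nu>-2$,
$$\sum_{j\le k}h^2s_j^\nu\le C_\nu s_k^{\nu+2},\qquad \sum_{j\ge0}h^2s_j^\nu e^{-cs_j}\le C_\nu. \tag{3}$$

If $F=0$ and there is no damping, we are in the situation of [17]. The residual is then $\rho_kb$, where
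$$\rho_0=1,\qquad V_k^2=\sum_{j\le k}\rho_j^2,\qquad \phi_k=\rho_k/V_k,\qquad \rho_{k+1}=\rho_k-h\kappa\phi_k .$$
We use this scalar recursion as a reference in general. Let $U_k=hV_k$.

**Lemma 4.2.1.** *The sequence $\rho_k$ is positive and decreasing, and*
$$\rho_k\le Ce^{-cs_k},\qquad c\min(s_k,1)\le U_k\le\min(s_k,C),\qquad \phi_k\le\frac{Che^{-cs_k}}{s_k},\qquad h\sum_k\phi_k=\frac1\kappa.$$
*Also $V_{k+1}\le\sqrt2V_k$ and $V_{2k+1}\le\sqrt2V_k$.*

*Proof.* We have $\rho_{k+1}=(1-h\kappa/V_k)\rho_k$ and $V_k\ge1$, so $\rho_k$ is positive and decreasing. This gives the last two claims, as well as $V_k\le\sqrt{k+1}$ and $\phi_k\le(k+1)^{-1/2}$. It follows that $\rho_k\le e^{1-2\kappa s_k}$. Then (3) gives $U_k\le C$, and telescoping gives $h\sum_k\phi_k=1/\kappa$.

Since $1-\rho_j\le2h\kappa\sqrt j$, we have $\rho_j\ge1/2$ for $j\le(4h\kappa)^{-2}$. This gives the lower bound on $U_k$, and hence the bound on $\phi_k=h\rho_k/U_k$. □

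Progress therefore takes place on the time scale $k\approx h^{-2}$. To compare the two trajectories, define
$$e_k=r_k-\rho_kb,\qquad p_k=a^\top e_k=g_k-z\rho_k,\qquad q_k^2=\sum_{j\le k}p_j^2,$$
$$u_k=(z^2V_k^2+\epsilon_k)^{1/2},\qquad \bar\theta_k=z\rho_k/u_k,\qquad f_k=\langle a\bar\theta_k\rangle-\kappa\phi_kb .$$
Here $p_k,q_k,u_k,\bar\theta_k$ have one entry for each coordinate. We have $e_0=0$ and
$$e_{k+1}=e_k^+-hf_k,\qquad\text{where } e_k^+:=e_k-h\langle a(\theta_k-\bar\theta_k)\rangle . \tag{4}$$
The triangle inequality gives
$$|v_k-u_k|\le q_k,\qquad v_k\ge|zV_k-q_k|. \tag{5}$$

**Lemma 4.2.2.** *There is $C_1\ge1$ such that $\|f_k\|\le C_1\gamma he^{-cs_k}/s_k$.*

*Proof.* By Lemma 4.2.1, $\sqrt{\epsilon_k}/V_k\le\tau:=C\gamma^2(1+s_k)$. Hence $0\le\phi_k-\bar\theta_k\le\phi_k\tau/(z\vee\tau)$. Since $f_k=\phi_kF+\langle a(\bar\theta_k-\phi_k)\rangle$, conditions (R1), (R2) and (1) give $\|f_k\|\le C\phi_k(\gamma+\sqrt\tau)$. Now use the bound on $\phi_k$. □

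## 4.3 Convergence and Stability of Adagrad

**Lemma 4.3.1.** *We have $H_k\succeq cI/\sqrt{k+1}$, and $x_k$ converges to a solution $x^{ada}$ of $Ax=b$.*

*Proof.* Since $|\theta_0|\le1$, we have $\|r_1\|\le C$. The residual norms are nonincreasing afterwards. Thus $\langle v_k\rangle\le\langle v_k^2\rangle^{1/2}\le C\sqrt{k+1}$. By Cauchy–Schwarz and (R1),
$$\xi^\top H_k\xi\ge\langle|a^\top\xi|\rangle^2/\langle v_k\rangle\ge c\|\xi\|^2/\sqrt{k+1}.$$
Consequently $\|r_k\|\le Ce^{-cs_k}$. Since $v_k\ge z>0$, the updates are absolutely summable. □

The next lemma limits how far an accumulator can fall below its reference value.

**Lemma 4.3.2.** *Fix a coordinate, an index $k$, and numbers $\beta>0$ and $\alpha\ge0$. If $q_j\le\alpha zV_j(V_j/V_k)^\beta$ for all $j\le k$, then $v_k\ge c_\beta\,zV_k(1+\alpha)^{-1/\beta}$.*

*Proof.* Let $j\le k$ be the largest index with $q_j\le zV_j/2$. It exists because $q_0=0$. By (5), $v_k\ge v_j\ge zV_j/2$, which settles the case $j=k$. If $j<k$, then $\alpha(V_{j+1}/V_k)^\beta>1/2$, so $V_j\ge V_k(2\alpha)^{-1/\beta}/\sqrt2$. □

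We now introduce a dissipation, a memory term and an energy:
$$D_k=h\langle p_k^2/v_k\rangle=he_k^\top H_ke_k,\qquad Q_k=h\langle q_k^2/v_k\rangle,\qquad E_k=(\|e_{k+1}\|^2+Q_k)^{1/2}.$$

**Lemma 4.3.3.** *For all $k\ge0$, we have $E_k\le C\mathcal EU_k$ and*
$$\|e_k^+\|^2\le\|e_k\|^2-D_k+\phi_k^2Q_k. \tag{6}$$

*Proof.* **One step.** At $k=0$ every term of (6) vanishes. For $k\ge1$, put $\Delta=\theta_k-\bar\theta_k$. Cauchy–Schwarz and $h\|H_k\|\le1$ give $h\|\langle a\Delta\rangle\|^2\le\langle v_k\Delta^2\rangle$. Therefore
$$\|e_k^+\|^2-\|e_k\|^2\le h\langle v_k\Delta^2-2p_k\Delta\rangle=h\Big\langle\frac{(v_k\Delta-p_k)^2-p_k^2}{v_k}\Big\rangle .$$
Now $v_k\Delta-p_k=(u_k-v_k)\bar\theta_k$, whose magnitude is at most $q_k\phi_k$ by (5). This proves (6).

**Early iterations.** Let $M=4C_1$, and let $\vartheta\in(0,1)$ be a constant chosen below. Let $k_1$ be the largest index with $s_{k_1}\le\vartheta/L$, or zero if there is none. We prove by induction that
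$$E_k\le M\gamma s_k\qquad(k\le k_1). \tag{7}$$
For $k=0$ this follows from $E_0=h\|f_0\|$.

Let $1\le k\le k_1$. By the induction hypothesis, $\|e_j\|\le M\gamma s_j$ for all $j\le k$. For each coordinate, set
$$\delta^2=\sum_{j\le k}\frac{p_j^2}{V_j^2}\Big(\frac{V_k}{V_j}\Big)^{7/4},\qquad \alpha=\delta/z.$$
The weights decrease in $j$, so Lemma 4.3.2 applies with $\beta=7/8$. We claim that
$$q_k^2/v_k\le CzV_k\min(\alpha^2,\alpha^{8/7}). \tag{8}$$
There are three cases.

- If $\alpha\le1$, use $q_k\le\alpha zV_k$ and $v_k\ge czV_k$.
- If $\alpha>1$ and $q_k\le2zV_k$, use $v_k\ge czV_k\alpha^{-8/7}$.
- If $\alpha>1$ and $q_k>2zV_k$, then (5) gives $q_k^2/v_k\le2q_k\le2\alpha zV_k$.

Since $U_j\ge cs_j$ in this range, (2) and (3) give
$$B:=\langle\delta^2/(z\vee\gamma^2)\rangle\le CLM^2\gamma^2s_k^2 .$$
The coordinates with $z>\gamma^2$ satisfy $\langle z\alpha^21_{z>\gamma^2}\rangle\le B$. For the others, Hölder's inequality and (R3) give
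$$\langle z^{-1/7}\delta^{8/7}1_{z\le\gamma^2}\rangle\le(\gamma^2B)^{4/7}(K\gamma^{4/3})^{3/7}\le CM^2\gamma^2s_k^{8/7},$$
where we used $L^{4/7}\gamma^{6/7}\le C$. Thus (8) yields
$$Q_k\le CM^2\gamma^2s_k^2\,(Ls_k+s_k^{1/7})\le C\vartheta^{1/7}M^2\gamma^2s_k^2 .$$
The corresponding estimate holds at every earlier index. Iterating (4) and (6), with the terms $D_j$ dropped, gives
$$\|e_{k+1}\|\le\Big(\sum_{j\le k}\phi_j^2Q_j\Big)^{1/2}+h\sum_{j\le k}\|f_j\|\le(C\vartheta^{1/14}+\tfrac12)M\gamma s_k .$$
The constants here do not depend on $\vartheta$. Choosing $\vartheta$ small proves (7).

**Later iterations.** Because $v_k$ is nondecreasing, $Q_k\le Q_{k-1}+D_k$. Adding this to (6) gives
$$\|e_k^+\|^2+(1-\phi_k^2)Q_k\le E_{k-1}^2 .$$
Since $1-\phi_k^2=V_{k-1}^2/V_k^2$, it follows from (4) that
$$\frac{E_k}{U_k}\le\frac{E_{k-1}}{U_{k-1}}+\frac{h\|f_k\|}{U_k}.$$
By (7), $E_k/U_k\le C\gamma$ for $k\le k_1$. By Lemma 4.2.2 and (3),
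$$\sum_{j>k_1}\frac{h\|f_j\|}{U_j}\le C\gamma\Big(1+\sum_{\vartheta/L<s_j\le1}\frac1{j+1}\Big)\le C\gamma\log L .$$
This proves the bound on $E_k$. □

Coordinates with small $z_i$ receive large effective steps. We now show that together they strengthen the contraction orthogonal to $b$ by a factor of order $L$.

**Lemma 4.3.4.** *There is a constant $\mu>0$ such that the weights $\omega_k=s_k^{-1/2}e^{\mu s_k}/(k+1)$ satisfy*
$$\sum_k\omega_k\big(\|e_k\|^2+L\|e_k^\perp\|^2\big)\le C\mathcal E^2 .$$

*Proof.* Fix a dyadic $\tau\in[\sqrt\gamma,1]$ and let $S=S_\tau$. Lemma 4.3.3 gives $\|e_j\|\le\tau$ for all $j$. Since $g_j=z\,b^\top r_j+w^\top e_j$, (R3) gives $\langle g_j^21_S\rangle\le C\tau^3$. Also $\epsilon_k\le(k+1)\tau^2$. Hence $\langle v_k1_S\rangle\le C\tau^2\sqrt{k+1}$.

By (R4) and (1),
$$\tau\|\xi^\perp\|/K\le\langle|a^\top\xi|1_S\rangle+K\tau^2\|\xi\|.$$
Cauchy–Schwarz then gives
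$$\|\xi^\perp\|^2\le C\sqrt{k+1}\,\langle(a^\top\xi)^21_S/v_k\rangle+C\tau^2\|\xi\|^2 .$$
There are at least $L/2$ such disjoint sets $S$. Summing over them and using Lemma 4.3.1, we obtain
$$\sqrt{k+1}\,\xi^\top H_k\xi\ge c_2\big(\|\xi\|^2+L\|\xi^\perp\|^2\big) \tag{9}$$
for a constant $c_2>0$.

Next, (4) implies $\|e_{k+1}\|^2\le\|e_k^+\|^2+2h\|f_k\|\|e_{k+1}\|$. Lemmas 4.2.1, 4.2.2 and 4.3.3 therefore give
$$\|e_{k+1}\|^2\le\|e_k\|^2-D_k+C\mathcal E^2h^2e^{-c_3s_k}$$
for a constant $c_3>0$.

Take $\mu=\frac12\min(c_2,c_3)$ and $W_k=s_k^{-3/2}e^{\mu s_k}$. For $k\ge1$ we have $W_{k-1}\ge W_k(1-\mu h/\sqrt{k+1})$. By (9),
$$W_k\|e_{k+1}\|^2\le W_{k-1}\|e_k\|^2-\tfrac12W_kD_k+C\mathcal E^2h^2W_ke^{-c_3s_k}.$$
At $k=0$ the same inequality holds with only the last term on the right. Summing and using (3) gives $\sum_kW_kD_k\le C\mathcal E^2$. Since $\omega_k=hW_k/\sqrt{k+1}$, a second use of (9) finishes the proof. □

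## 4.4 The Limit of Adagrad Is Diffuse

We now pass from residuals to coordinates. Let $y=d\,x^{ada}=h\sum_k\theta_k$. From here on, set
$$\delta^2=\gamma^4+\sum_k\omega_kp_k^2,\qquad \alpha=\delta/z .$$
Recall that $\mathcal E^2=L\tau_*^2$. Lemma 4.3.4, (R1), (1) and (2) give
$$\langle\delta^2\rangle\le C\mathcal E^2,\qquad \Big\langle\frac{\delta^2}{(z\vee\tau)^2}\Big\rangle\le\frac{C\tau_*^2}{\tau}\quad(\gamma^2\le\tau\le1/L). \tag{10}$$

**Lemma 4.4.1.** *There is $\bar e\in\mathbb R^n$ with $\|\bar e\|\le C\mathcal E$ such that, in every coordinate,*
$$\Big|y-\frac1\kappa\Big|\le C\min(\alpha,\alpha^{1/7}),\qquad \Big|y-\frac1\kappa-\frac{a^\top\bar e}{z}\Big|\le C\min(\alpha,\alpha^2).$$

*Proof.* Lemma 4.2.1 gives
$$\omega_k^{-1}\le CV_k^2U_k^{1/2}e^{-\mu s_k/2}. \tag{11}$$
Hence $q_k\le C\alpha zV_kU_k^{1/4}$. For $j\le k$ we have $U_j\le CV_j/V_k$, so Lemma 4.3.2 with $\beta=1/4$ gives
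$$v_k\ge czV_k(1+\alpha)^{-4}. \tag{12}$$

Put
$$P_k=\frac{p_k}{zV_k},\qquad l_k=\frac{\sum_{j\le k}\rho_jp_j}{zV_k^2},\qquad \bar e=h\sum_k\Big(\frac{e_k}{V_k}-\frac{\phi_k}{V_k^2}\sum_{j\le k}\rho_je_j\Big).$$
By Cauchy–Schwarz, (11) and (3),
$$|l_k|\le C\alpha,\qquad h\sum_k|P_k|(1+s_k)^2\le C\alpha,\qquad h\sum_k\phi_k(1+s_k)^2\le C. \tag{13}$$
Thus the series defining $\bar e$ converges, and $a^\top\bar e/z=h\sum_k(P_k-\phi_kl_k)$ has magnitude at most $C\alpha$. By (R1) and (10), $\|\bar e\|\le C\langle\delta\rangle\le C\mathcal E$.

**Case 1: $\alpha\le1$.** We have
$$\frac{v_k^2}{z^2V_k^2}=1+2l_k+t_k,\qquad 0\le t_k=\frac{q_k^2+\epsilon_k}{z^2V_k^2}\le C\alpha^2(1+s_k)^2 .$$
By (12) the ratio on the left is at least $c$. When $1+t\ge c$, we have $|(1+t)^{-1/2}-1+t/2|\le C\min(|t|,t^2)$. For $t=2l_k+t_k$, the right side is at most $C(l_k^2+t_k)$. Therefore
$$zV_k/v_k=1-l_k+O\big(\alpha^2(1+s_k)^2\big).$$
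Multiplying by $\phi_k+P_k$ gives
$$\theta_k=\phi_k+P_k-\phi_kl_k+O\big((\alpha^2\phi_k+\alpha|P_k|)(1+s_k)^2\big).$$
Summing with (13) proves both estimates.

**Case 2: $\alpha>1$.** It suffices to show that $h\sum_k|\theta_k|\le C\alpha^{1/7}$. The term $k=0$ is at most $h\le C$.

Consider a block $N\le k<2N$, where $N$ is a power of two, and put $s=h\sqrt N$. By (11) and Lemma 4.2.1,
$$\sum_{k=N}^{2N-1}g_k^2\le C(z^2+\delta^2)V_{N-1}^2e^{-cs}.$$
We now use the logarithmic telescoping bound that is standard for Adagrad (see, for example, [3]); it follows from $1-1/t\le\log t$. Together with (12), it gives
$$\sum_{k=N}^{2N-1}\theta_k^2\le\log\Big(1+v_{N-1}^{-2}\sum_{k=N}^{2N-1}g_k^2\Big)\le\log(1+C\alpha^{10}e^{-cs}).$$
Since $\log(1+t)\le35t^{1/35}$, Cauchy–Schwarz bounds the block's contribution to $h\sum_k|\theta_k|$ by $C\alpha^{1/7}se^{-cs}$. The values of $s$ form a geometric sequence, so these contributions sum to at most $C\alpha^{1/7}$. □

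**Theorem 4.4.2.** *Let the data be $(K,\gamma)$-regular with $\gamma\le\gamma_0(K)$. For all admissible parameters, Adagrad converges to a solution satisfying*
$$\|x^{ada}-x^{sgn}\|^2\le C\,\frac{\gamma\log L}{\sqrt L}\,\|x^{sgn}\|^2,\qquad \operatorname{Exc}(x^{ada})\le C\,\frac{\gamma\log L}{\sqrt L}.$$

*Proof.* For $z\le\tau_*$, the weighted arithmetic–geometric mean inequality gives $\alpha^{2/7}\le(\delta/\tau_*)^2+(\tau_*/z)^{1/3}$. Lemma 4.4.1, (10) and (R3) now yield
$$\langle(y-1/\kappa)^2\rangle\le C\Big\langle\frac{\delta^2}{(z\vee\tau_*)^2}+\Big(\frac{\tau_*}z\Big)^{1/3}1_{z\le\tau_*}\Big\rangle\le C\tau_* . \tag{14}$$
This is the first claim. For the second, use
$$\big(1+\operatorname{Exc}(y)\big)^2=1+\frac{\langle(|y|-\langle|y|\rangle)^2\rangle}{\langle|y|\rangle^2}. \tag{15}$$
By (14), the numerator is at most $C\tau_*$ and the denominator is at least $c$. □

**Corollary 4.4.3.** *In the Gaussian model, let $\sqrt{n/d}\le\gamma\le\gamma_0$. With probability at least $1-C/(\gamma^2d)$, the conclusions of Theorem 4.4.2 hold for all admissible parameters simultaneously, and every nonzero $x$ in the row space of $A$ satisfies*
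$$\operatorname{Exc}(x)\ge\sqrt{\pi/2}-1-C\gamma .$$
*If $\Sigma=I$, such $x$ also satisfy $\operatorname{Exc}(x)\le\sqrt{\pi/2}-1+C\gamma$.*

*Proof.* Apply Lemma 4.1.3, and then Fact 3.2.1 to $A$ with $t=\gamma\sqrt d$. Use $\sum_i\sqrt{\Sigma_{ii}}\le\sqrt{d\operatorname{tr}\Sigma}$, which is an equality when $\Sigma=I$. □

Gradient descent started at zero stays in the row space, as do its stochastic and momentum variants. On the event of the corollary, Adagrad's limit is therefore strictly more diffuse than any solution they can reach.

## 4.5 Distance to the Minimum ℓ∞-Norm Solution

Let $x^\infty$ be any solution of least $\ell_\infty$-norm. Write $d\,x^\infty=\Lambda(1-2m)$, where $\Lambda=d\|x^\infty\|_\infty$ and $m\in[0,1]^d$. The equation $Ax^\infty=b$ becomes
$$\langle wm\rangle=F/2,\qquad \Lambda(\kappa-2\langle zm\rangle)=1.$$
Hence $m$ solves the linear program
$$\min\{\langle zm\rangle:\ m\in[0,1]^d,\ \langle wm\rangle=F/2\}. \tag{16}$$
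Its dual maximizes $J(\xi)=\xi^\top F/2-\langle(w^\top\xi-z)_+\rangle$ over $\xi\in b^\perp$.

If $0<m_i<1$, complementary slackness gives $a_i\perp b-\xi$ for a dual optimum $\xi$. In the Gaussian model, almost surely at most $n-1$ columns can satisfy this. We recover Fuchs's observation that all other coordinates of $x^\infty$ have maximal magnitude (see [5]). Using $\|x\|^2\le\|x\|_\infty\|x\|_1$, we get
$$\operatorname{Exc}(x^\infty)\le(1-n/d)^{-1/2}-1\le n/d.$$

**Lemma 4.5.1.** *On regular data, $\langle m\rangle\le C\gamma$ and*
$$\|x^\infty-x^{sgn}\|/\|x^{sgn}\|=2\langle m^2\rangle^{1/2}+O(\gamma^2).$$

*Proof.* Choose a dyadic $\tau\in[2K^2\gamma,4K^2\gamma]$ and let $S=S_\tau$. Consider the convex set $\{\langle w\chi1_S\rangle:\|\chi\|_\infty\le1\}$. By (R4), its support function is at least $2K\gamma$ on unit vectors of $b^\perp$. It therefore contains $-\langle w1_{S^c}\rangle$, whose norm is at most $2K\gamma$ by (R2) and (R4).

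For the corresponding $\chi$, the vector $\frac12(1-\chi)1_S$ is feasible in (16), with cost at most $K\tau^2$. Thus $\langle zm\rangle\le C\gamma^2$. It follows that $\kappa\Lambda=1+O(\gamma^2)$ and
$$\langle m\rangle\le K\gamma+\langle zm\rangle/\gamma\le C\gamma.$$
Finally, $\kappa d\,x^\infty-1=-2m+O(\gamma^2)$ in every coordinate. □

The *isotropic limit* will mean the Gaussian model with
$$\Sigma=I,\qquad \gamma=\sqrt{n/d}\to0,\qquad n\to\infty.$$
Here the $w_i$ are independent standard Gaussian vectors in $b^\perp$, independent of $z$. In particular, $\|F\|=(1+o_P(1))\gamma$.

Put $\zeta_i=w_i^\top F/\|F\|$. The Gaussian sample mean $F$ is independent of the deviations $w_i-F$. Adding one independent $N(0,1/d)$ variable to all the numbers $\zeta_i-\|F\|$ therefore produces independent standard normal variables $\zeta_i'$, independent of $z$, such that
$$\zeta_i=\zeta_i'+\nu,\qquad \nu=O_P(\gamma). \tag{17}$$

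**Lemma 4.5.2.** *In the isotropic limit, $\langle m^2\rangle=(1+o_P(1))\gamma/\sqrt{2\pi}$.*

*Proof.* Let $\kappa_0=\sqrt{2/\pi}$, the density of $z_i$ at zero. Put
$$t=\gamma/\kappa_0,\qquad \psi=z-t\zeta',\qquad m^0=1_{\psi<0}.$$
Integrating first over $z_i$ shows that, uniformly for $0\le s\le3t$,
$$\mathbb E(s\zeta_i'-z_i)_+=\kappa_0s^2/4+o(\gamma^2). \tag{18}$$
The same formula holds with the factor $1_{z_i\le\sqrt\gamma}$ inserted.

We also have $\mathbb E(-\psi_i)_+^2=O(\gamma^3)$ and $\mathbb Em_i^0=\arctan(t)/\pi$. Since $\gamma d\to\infty$, Chebyshev's inequality gives
$$\langle(-\psi)_+\rangle=\frac{\gamma^2}{4\kappa_0}+o_P(\gamma^2),\qquad \langle m^0\rangle=\frac\gamma{\sqrt{2\pi}}+o_P(\gamma).$$
Feasibility in (16), together with (17) and Lemma 4.5.1, gives $\langle\zeta'm\rangle=\gamma/2+o_P(\gamma)$. Since $\psi m=|\psi||m-m^0|-(-\psi)_+$, we obtain
$$\langle zm\rangle=\frac{\gamma^2}{4\kappa_0}+\langle|\psi||m-m^0|\rangle+o_P(\gamma^2). \tag{19}$$

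To bound the left side, consider the concave function
$$\tilde J(\xi)=\xi^\top F/2-\langle(w^\top\xi-z)_+1_{z\le\sqrt\gamma}\rangle\ \ge\ J(\xi).$$
Each map $s\mapsto(s-z_i)_+$ is 1-Lipschitz and vanishes at zero. By symmetrization and the contraction principle [6, Theorem 4.12], the supremum over $\|\xi\|\le3t$ of the deviation of this average from its mean has expectation at most
$$Ct\,\mathbb E\|\langle w1_{z\le\sqrt\gamma}\rangle\|\le Ct\sqrt{n\sqrt\gamma/d}=O(\gamma^{9/4}).$$
By (18), uniformly on this ball,
$$\tilde J(\xi)\le\gamma\|\xi\|/2-\kappa_0\|\xi\|^2/4+o_P(\gamma^2).$$
With probability tending to one, the right side is negative when $\|\xi\|=3t$. Since $\tilde J(0)=0$, concavity then makes $\tilde J$ negative outside the ball. Duality gives $\langle zm\rangle\le\gamma^2/(4\kappa_0)+o_P(\gamma^2)$.

By (19), $\langle|\psi||m-m^0|\rangle=o_P(\gamma^2)$. For each fixed $\varepsilon>0$, it follows that
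$$\langle|m-m^0|\rangle\le\langle1_{|\psi|\le\varepsilon\gamma}\rangle+o_P(\gamma).$$
The first term on the right has mean at most $2\varepsilon\gamma$. Hence $\langle|m-m^0|\rangle=o_P(\gamma)$, and so $\langle m^2\rangle=\langle m^0\rangle+o_P(\gamma)$. □

**Theorem 4.5.3.** *In the Gaussian model, let $\sqrt{n/d}\le\gamma\le\gamma_0$. With probability at least $1-C/(\gamma^2d)$, all admissible parameters give*
$$\|x^{ada}-x^\infty\|\le C\sqrt\gamma\,\|x^\infty\|.$$
*In the isotropic limit, uniformly over admissible parameters,*
$$\frac{\|x^{ada}-x^\infty\|}{\|x^\infty\|}=(1+o_P(1))\Big(\frac{8n}{\pi d}\Big)^{1/4}.$$

*Proof.* Work on the event of Lemma 4.1.3. By Lemma 4.5.1, $\|x^\infty\|=(1+O(\sqrt\gamma))\|x^{sgn}\|$. Combining that lemma with Theorem 4.4.2 gives
$$\|x^{ada}-x^\infty\|/\|x^{sgn}\|=2\langle m^2\rangle^{1/2}+O(\sqrt{\tau_*}).$$
The first claim follows from $\langle m^2\rangle\le C\gamma$. The second follows from Lemma 4.5.2, since $\tau_*=o(\gamma)$. □

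In the isotropic limit, then, Adagrad is much closer to $x^{sgn}$ than to $x^\infty$. The logarithmic gain in Lemma 4.3.4 is what separates the two distances.

## 4.6 A Limit to the Diffusivity of Adagrad

**Theorem 4.6.1.** *In the isotropic limit, with probability tending to one, all admissible parameters give*
$$c\,\gamma L^{-5/2}\le\operatorname{Exc}(x^{ada})\le C\,\gamma L^{-1/2}\log L .$$

*Proof.* Only the lower bound remains. By Lemma 4.1.3, (17) and Markov's inequality, with probability tending to one the data are regular and
$$\|F\|\ge\gamma/2,\qquad \langle\zeta^21_{|\zeta|>3\sqrt L}\rangle\le\gamma^2 .$$
We work on this event, which does not involve the step size or damping. By Lemma 4.4.1,
$$y-1/\kappa=b^\top\bar e+w^\top\bar e/z+R,\qquad |R|\le C\min(\alpha,\alpha^2).$$

We first show that $\bar e^\perp$ cannot be too small. Since $Ax^{ada}=b$, we have $\langle\zeta y\rangle=0$. Thus $|\langle\zeta(y-1/\kappa)\rangle|=\|F\|/\kappa\ge c\gamma$. We split this average into four parts.

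- The coordinates with $z\le\gamma$ contribute at most $C\sqrt{\gamma\tau_*}=o(\gamma)$, by (R3) and (14).
- On $z>\gamma$, the term $b^\top\bar e$ contributes at most $C\gamma\mathcal E=o(\gamma)$, because (R2) and (R3) give $|\langle\zeta1_{z>\gamma}\rangle|\le C\gamma$.
- On $z>\gamma$, the term $w^\top\bar e/z$ contributes at most $CL\|\bar e^\perp\|$, by (2) and Cauchy–Schwarz.
- For $R$, note that $\langle\alpha^21_{z>\gamma}\rangle\le C\tau_*^2/\gamma$ by (10). Splitting at $|\zeta|=3\sqrt L$ bounds its contribution by $C\sqrt L\,\tau_*^2/\gamma+C\gamma(\tau_*^2/\gamma)^{1/2}=o(\gamma)$.

Therefore $\|\bar e^\perp\|\ge c\gamma/L$.

Let $\bar y=\langle|y|\rangle$, so that $|\bar y-1/\kappa|\le C\sqrt{\tau_*}$ by (14). A coordinate with $y<0$ has $\alpha\ge c$ and $|y|\le C\alpha$, by Lemma 4.4.1. Hence $|y|-y\le C\alpha^2$ in every coordinate. Since $\|\bar e\|\le C\sqrt{\tau_*}$, we get
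$$\big||y|-\bar y\big|\ge|w^\top\bar e|/z-C\alpha^2-C\sqrt{\tau_*}.$$
Choose a dyadic $\tau\in[\gamma\sqrt L,2\gamma\sqrt L]$. By (R4), (10) and (1),
$$\big\langle\big||y|-\bar y\big|1_{S_\tau}\big\rangle\ge\|\bar e^\perp\|/K-C\tau_*^2/\tau-C\tau\sqrt{\tau_*}\ge c\gamma/L .$$
Cauchy–Schwarz and (1) now give
$$\langle(|y|-\bar y)^2\rangle\ge c\gamma^2/(L^2\tau)\ge c\gamma L^{-5/2}.$$
The lower bound follows from (15). □

# Chapter 5. Conclusion

For Gaussian regression with independent labels, large $d/n$ and admissible parameters, the diffuseness observed in [10] is a property of Adagrad's limit. That limit is close to an explicit sign vector (Corollary 4.4.3) and to the minimum $\ell_\infty$-norm solution (Theorem 4.5.3). In the isotropic limit we found the exact asymptotic distance to the latter, and determined the excess local-sparsity score up to logarithmic factors (Theorem 4.6.1).

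Several questions remain. Our approximation is in the Euclidean norm, so it does not show that $\|x^{ada}\|_\infty$ is nearly minimal. Steps violating Definition 4.1.1 are not covered, and the experiments of [10] indicate that diffuseness is eventually lost as the step grows. It would also be useful to close the logarithmic gap in Theorem 4.6.1, and to verify regularity for non-Gaussian features or for labels that depend on $A$.
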